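# RELIABILITY, CUTSET BOUNDS AND k-OUT-OF-n SYSTEMS

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to design a reliable system by integer programming is to bound the failure probability of each minimal cutset instead of that of the system. This paper asks what such bounds guarantee when the components fail independently and only their number, $n$, is known. Suppose every minimal cutset fails with probability at most $\beta$. We show that, for all sufficiently large $n$ and every $\beta$, the largest possible system failure probability is attained by a $k$-out-of-$n$ system with identical components. For every $n$ we find the best bound that is concave in $\beta$. Both results rest on a representation of an arbitrary system as a mixture of $k$-out-of-$n$ systems with identical components. As a consequence we obtain, for large $n$, the smallest common right hand side for the covering constraints that guarantees a prescribed reliability whatever the structure of the system.

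## 1. Introduction

This paper concerns the guarantee provided by a covering model of system design. A system consists of components $1,\dots,n$ and a family of component subsets called cutsets. The family is closed under taking supersets, contains the set of all components, and does not contain the empty set. Components fail independently, component $j$ with probability $q_j\in(0,1)$, and the system fails when the failed components form a cutset. We denote the probability of this event by $F$, and we write $q(S)=\prod_{j\in S}q_j$.

Ball and Lin [2] choose one of several options for each component, at minimum total cost, subject to a bound on $q(C)$ for the minimal cutsets $C$. With a common bound $\beta\in(0,1)$, and with $a_j=-\log q_j$ and $r=-\log\beta$, their covering constraints read

$$\sum_{j\in C}a_j\ge r\qquad\text{for every minimal cutset } C. \tag{1}$$

We call a system satisfying (1) $\beta$-bounded. It is noted in [2] that the passage from such constraints to a bound on $F$ had been little studied, and the choice of right hand side is left open there. We ask how unreliable a $\beta$-bounded system on $n$ components can be. Both the structure and the $q_j$ are free to vary.

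Several bounds are available. If there are $m$ minimal cutsets then $F\le 1-(1-\beta)^m$ [7], and $m\le\binom n{\lfloor n/2\rfloor}$ by Sperner's theorem. For the connectivity of a network with a given number of nodes and a given minimum cut, a cycle is the worst case [10]; see also [8]. For general systems our question is equivalent to maximizing $\Pr[\sum a_jX_j\ge r]$, where the $X_j$ are independent 0/1 variables with means $e^{-a_j}$. Up to scaling, this sum is the missing mass of a Poisson sample. The largest mean of the missing mass is studied in [4] and its exponential tail bounds in [3] and [12], but these works do not determine the extremal tail. Comparisons of unequal with equal components inside a fixed $k$-out-of-$n$ structure can be found in [5].

We now describe the candidates for the worst case. The $k$-system fails when at least $k$ of its $n$ components fail. If each component fails with probability $y^{1/k}$, then each minimal cutset fails with probability $y$, and the system fails with probability

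$$B_k(y)=\Pr[\mathrm{Bin}(n,y^{1/k})\ge k]. \tag{2}$$

This function is increasing and concave on $[0,1]$, since its derivative is

$$b_k(y)=\binom nk(1-y^{1/k})^{n-k}. \tag{3}$$

Let $B=\max_{1\le k\le n}B_k$, and let $\hat B$ be the least concave majorant of $B$ on $[0,1]$.

Section 2 gives the mixture representation and proves that $F\le\hat B(\beta)$ for every $n$. Section 3 replaces $\hat B$ by $B$ when $n$ is large. This gives our main result.

**Theorem 1.** There is an absolute constant $n_0$ such that, for all $n\ge n_0$ and all $\beta\in(0,1)$, the maximum failure probability of a $\beta$-bounded system of $n$ independent components is
$$B(\beta)=\max_{1\le k\le n}\Pr[\mathrm{Bin}(n,\beta^{1/k})\ge k].$$

For $0<\varepsilon<1$, let $r_n(\varepsilon)$ be the least $r$ for which (1) forces $F\le\varepsilon$ in every system of $n$ independent components.

**Corollary 1.** For $n\ge n_0$ we have $r_n(\varepsilon)=\max_k k\log(1/p_k)$, where $p_k$ solves $\Pr[\mathrm{Bin}(n,p_k)\ge k]=\varepsilon$. For fixed $\varepsilon$ and $n\to\infty$,
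$$r_n(\varepsilon)=\frac ne+z_\varepsilon\frac{\sqrt{(e-1)n}}{e}+O(1),$$
where $z_\varepsilon$ is the upper $\varepsilon$-quantile of the standard normal distribution.

For comparison, the bound of [7] with Sperner's theorem requires $r\approx0.693n$. Concentration inequalities give the leading term $n/e\approx0.368n$, but not the exact value. Our representation is related to Samaniego's signature [13], which expresses a system of identical components as a mixture of $k$-systems. That formula holds for all structures only when the component states are exchangeable [11]. We treat unequal components by letting the common failure probability of the $k$-system be random as well. The identity from which we start reduces, for identical components, to that of Ahlswede and Zhang [1]. A different extension of Sperner theory to unequal probabilities is given in [14].

## 2. Reduction To Identical Components

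A critical pair is a pair $\sigma=(S,j)$ in which $S$ is a cutset, $j\in S$, and $S\setminus\{j\}$ is not a cutset. Its size is $|S|$. Let $v_j=q_j/(1-q_j)$ be the odds that component $j$ fails, and define

$$v(S)=\prod_{l\in S}v_l,\qquad Z(u)=\prod_{l=1}^n(1+v_lu),\qquad f_\sigma(u)=\frac{v(S)\,u^{|S|-1}}{Z(u)(1+v_ju)}.$$

**Proposition 1.** In a $\beta$-bounded system, with sums taken over all critical pairs,

$$\sum_\sigma\int_0^\infty f_\sigma\,du=1,\qquad \sum_\sigma\int_0^1f_\sigma\,du=F,\qquad \sum_\sigma\int_0^1(1-u)^{n-|S|}f_\sigma\,du\le\beta. \tag{4}$$

The last relation is an equality if $q(S)=\beta$ for every critical pair.

Proof: Multiply all the odds by $u>0$. The failed set then equals $S$ with probability $v(S)u^{|S|}/Z(u)$, and the failure probability of component $j$ has logarithmic derivative $1/(u(1+v_ju))$. In any system, $\partial F/\partial\log q_j$ is the probability that the failed set forms a critical pair with $j$. By the chain rule, the system failure probability has derivative $\sum_\sigma f_\sigma(u)$. This probability increases from 0 to 1 and equals $F$ at $u=1$, which gives the first two identities.

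Now apply the first identity to the same structure with odds $1+v_l=v_l/q_l$, and write the variable of integration as $u/(1-u)$. Since $1+(1+v_l)u/(1-u)=(1+v_lu)/(1-u)$, the result is
$$\sum_\sigma\frac1{q(S)}\int_0^1(1-u)^{n-|S|}f_\sigma\,du=1.$$
Every cutset contains a minimal one, so $q(S)\le\beta$ in each term. ||

Consider the $k$-system in which all components have odds $\omega$, and hence failure probability $Q(\omega)=\omega/(1+\omega)$. Here $\sum_\sigma f_\sigma$ equals
$$g_{k,\omega}(u)=k\binom nk\frac{\omega^ku^{k-1}}{(1+\omega u)^{n+1}},$$
and Proposition 1 gives

$$\int_0^\infty g_{k,\omega}\,du=1,\qquad\int_0^1g_{k,\omega}\,du=B_k(Q(\omega)^k),\qquad\int_0^1(1-u)^{n-k}g_{k,\omega}\,du=Q(\omega)^k. \tag{5}$$

To pass from (5) to a general system we use the classical Dirichlet average formula, also known as Feynman's formula (see [6]). If $(D_0,\dots,D_n)$ is uniform on the simplex $\{D\ge0:\sum D_l=1\}$ and $c_0,\dots,c_n>0$, then

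$$\frac1{c_0c_1\cdots c_n}=\mathrm E\Big[\Big(\sum_lD_lc_l\Big)^{-n-1}\Big]. \tag{6}$$

For each critical pair let
$$\pi_\sigma=\int_0^\infty f_\sigma\,du,\qquad x_\sigma=\frac1{\pi_\sigma}\int_0^1f_\sigma\,du,\qquad y_\sigma=\frac1{\pi_\sigma}\int_0^1(1-u)^{n-|S|}f_\sigma\,du.$$
Then (4) says that $\sum\pi_\sigma=1$, $\sum\pi_\sigma x_\sigma=F$ and $\sum\pi_\sigma y_\sigma\le\beta$.

**Proposition 2.** For each critical pair $\sigma$ of size $k$ there is a random variable $Q\in(0,1)$ with $x_\sigma=\mathrm E\,B_k(Q^k)$ and $y_\sigma=\mathrm E\,Q^k$. In particular, $x_\sigma\le B_k(y_\sigma)$.

Proof: The denominator of $f_\sigma$ has $n+1$ linear factors. By (6) its reciprocal is $\mathrm E[(1+\Omega u)^{-n-1}]$, where $\Omega=D_0v_j+\sum_{l\ge1}D_lv_l$. Thus the probability density $f_\sigma/\pi_\sigma$ is a mixture of the probability densities $g_{k,\omega}$. The two formulas follow from (5), and the inequality follows from the concavity of $B_k$. ||

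**Theorem 2.** For every $n$ and every $\beta$-bounded system of $n$ independent components, there is a random pair $(K,Q)$ in $\{1,\dots,n\}\times(0,1)$ such that
$$F=\mathrm E\,B_K(Q^K)\qquad\text{and}\qquad\mathrm E\,Q^K\le\beta.$$
Consequently $F\le\hat B(\beta)$, and $\hat B$ is the smallest concave function with this property.

Proof: Choose $\sigma$ with probability $\pi_\sigma$, let $K$ be its size, and draw $Q$ as in Proposition 2. The function $\hat B$ is concave and has its maximum at 1, so it is nondecreasing. Hence $F\le\mathrm E\,\hat B(Q^K)\le\hat B(\beta)$. The $k$-systems show that any valid bound is at least $B$. ||

**Example 1.** For $n\le3$ we have $B=B_1$, which is concave, so the series system is always the worst. Let $n=4$. Then $B_2(y)=6y-8y^{3/2}+3y^2$, while $B_k(y)\le4y$ for $k\ne2$. If $\beta\le1/36$, the tangent to $B_2$ at $\beta$ has nonnegative intercept and slope greater than 4. It therefore lies above $B$, and the 2-system is the worst. At $\beta=0.01$ the maximum failure probability is exactly $0.0523$. Near $\beta=0.27$ the graphs of $B_1$ and $B_2$ cross, and there $\hat B>B$.

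## 3. Removing The Concave Majorant

The function $\hat B$ exceeds $B$ where a line passes over a corner of $B$. Define a bridge over $\beta\in(0,1)$ to consist of a line $\ell(y)=A+\lambda y$ with $\lambda>0$, indices $i<h$, and points $0<y^-<\beta<y^+\le1$, such that
$$\ell(\beta)>B(\beta),\qquad B_i(y^+)\ge\ell(y^+),\qquad B_h(y^-)\ge\ell(y^-).$$
Its length is $\log(y^+/y^-)$. Proposition 3 shows that a counterexample to Theorem 1 produces a long bridge. Proposition 5 shows that all bridges are short when $n$ is large.

Given a bridge, put $G_k=B_k-\ell$. These functions are concave, so

$$G_i<0\ \text{ on }[0,\beta]\qquad\text{and}\qquad G_h<0\ \text{ on }[\beta,1]. \tag{7}$$

It follows that $0<A<\ell(\beta)<1<A+\lambda$. Also $h<n$, because $G_n$ is affine and negative at 0 and 1.

**Proposition 3.** If a $\beta_0$-bounded system has $F>B(\beta_0)$, then for some $\beta\le\beta_0$ there is a bridge over $\beta$ of length at least $\log(1/\beta)/(2n)$.

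Proof: Let $\beta=\sum\pi_\sigma y_\sigma\le\beta_0$. Then $F>B(\beta)$, and $(\beta,F)$ is in the convex hull of the points $(y_\sigma,x_\sigma)$. By Proposition 2 none of these points lies above the graph of $B$. The highest point of the hull over $\beta$ therefore lies on a segment joining the points of two pairs $\sigma$ and $\tau$ with $y_\tau<\beta<y_\sigma$. Let $\ell$ be the line through them. Its slope is positive, since $\ell(y_\tau)\le B(\beta)<\ell(\beta)$.

Let $i$ and $h$ be the sizes of $\sigma$ and $\tau$. Proposition 2 and the concavity of $B_i$ rule out $i=h$. If $i>h$, then $f_\sigma/f_\tau$ is increasing in $u$, which gives $x_\sigma\le x_\tau$ and contradicts the positive slope. Thus $i<h$ and we have a bridge. Take $y^+$ to be the largest point with $G_i\ge0$, and $y^-$ the smallest point with $G_h\ge0$.

We next use the fact that $f_\sigma$ and $f_\tau$ contain the same polynomial $Z$. For $k\in\{i,h\}$ define
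$$\phi_k(u)=\begin{cases}1-A-\lambda(1-u)^{n-k},&0<u<1,\\ -A,&u\ge1.\end{cases}$$
Then $\int\phi_if_\sigma\,du=\int\phi_hf_\tau\,du=0$. By (5), $\int\phi_kg_{k,\omega}\,du=G_k(Q(\omega)^k)$. The function $\phi_k$ is positive exactly on $(u_k,1)$, where
$$u_k=1-\big((1-A)/\lambda\big)^{1/(n-k)},\qquad 0<u_i<u_h<1.$$

The function $Z^{1/n}$ is a geometric mean of increasing affine functions, so it is increasing and concave. Let $L_k(u)=\alpha_k(1+\omega_ku)$ be the affine function that agrees with it at $u_k$ and at 1. Concavity gives $\alpha_k\ge1$ and $0<\omega_h\le\omega_i$. It also gives $L_k\le Z^{1/n}$ on $[u_k,1]$ and $L_k\ge Z^{1/n}$ on the rest of $(0,\infty)$. Hence $\phi_k/Z\le\phi_k/L_k^n$ everywhere, and
$$\int_0^\infty\frac{\phi_k(u)\,u^{k-1}}{(1+\omega_ku)^n(1+cu)}\,du\ge0.$$
Here $c=v_j$, where $j$ is the distinguished component of $\sigma$ if $k=i$, and of $\tau$ if $k=h$. Applying (6) we obtain

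$$\mathrm E\big[\Omega^{-k}G_k(Q(\Omega)^k)\big]\ge0, \tag{8}$$

where $\Omega$ lies between $c$ and $\omega_k$. If $c\ne\omega_k$, its density is proportional to $|\omega-c|^{n-1}$.

Put $y_k^*=Q(\omega_k)^k$. We claim that

$$\beta y_i^*\le(y^+)^2\qquad\text{and}\qquad\beta y_h^*\ge(y^-)^2. \tag{9}$$

If $k=i$ and $c\ge\omega_i$, then (8) shows that $G_i\ge0$ at some point $y\ge y_i^*$. Thus $y_i^*\le y^+$, which suffices. In the same way, if $k=h$ and $c\le\omega_h$, then $y_h^*\ge y^-$.

In the two remaining cases substitute $y=Q(\omega)^k$. Then (8) becomes
$$\int G_k(y)\,W\,y^{-3/2}\,dy\ge0,\qquad W=|\omega-c|^{n-1}\big(\omega(1+\omega)\big)^{1-k/2},$$
where the integral is over the interval between $Q(c)^k$ and $y_k^*$. The weight $W$ increases as $y$ moves toward $y_k^*$. For $k=i$ and $c<\omega_i$, this holds because $d\log W/d\omega\ge(n-1-\max(k-2,0))/\omega>0$. For $k=h\ge2$ and $c>\omega_h$, both factors of $W$ are nonincreasing in $\omega$.

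Thus $W$ is a positive mixture of indicators of intervals that end at $y_k^*$. On at least one such interval, with other endpoint $y'\ne y_k^*$, the integral of $G_k(y)y^{-3/2}$ is nonnegative. By (7) we may shorten the interval so that $y'\ge\beta$ if $k=i$, and $y'\le\beta$ if $k=h$. The mean of $y$ under the weight $y^{-3/2}$ on this interval is $\sqrt{y'y_k^*}$. Jensen's inequality gives $G_k(\sqrt{y'y_k^*})\ge0$, and (9) follows.

Finally, let $r=\log(1/\beta)$ and $t^\pm=|\log(y^\pm/\beta)|$. Since $Q(\omega_h)\le Q(\omega_i)$, (9) gives $(r-2t^+)/i\le(r+2t^-)/h$. Therefore
$$r\le r(h-i)\le2ht^++2it^-\le2n(t^++t^-).\quad||$$

The rest of the argument concerns only the binomial distribution. For $k<n$ and $0<y<1$, write $t=-\log y$, $q=y^{1/k}$ and $R_k=1-B_k$, and define
$$\rho_k=-\frac{y\,b_k'}{b_k}=\frac{(n-k)q}{k(1-q)},\qquad\theta_k=\frac{y\,b_k}{B_k},\qquad\eta_k=\frac{y\,b_k}{R_k}.$$

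**Proposition 4.** The following hold.

(a) $1-\rho_k\le\theta_k\le\big(1+\tfrac k{k+1}\rho_k\big)^{-1}$, and $\theta_k+\eta_k\ge1/(n+1)$.

(b) $B_k(wy)\le w^{\theta_k(y)}B_k(y)$ for $0<w\le1/y$.

(c) $t^{-n}R_k(e^{-t})$ is nonincreasing in $t$, and $\rho_k-1\le\eta_k\le n/t$.

(d) If $i<h<n$ and $B_i(y)=B_h(y)$, then $i\,b_i(y)\le h\,b_h(y)$.

Proof: Let $X$ be $\mathrm{Bin}(n,q)$, so that $y\,b_k=\Pr[X=k]$. The ratio $\Pr[X=m+1]/\Pr[X=m]$ decreases with $m$ and equals $k\rho_k/(k+1)$ at $m=k$. This gives the bounds on $\theta_k$. It also shows that $\Pr[X=k]$ is the largest term either among $m\ge k$ or among $m\le k$, which completes (a).

The density $\psi_k(t)=\binom nke^{-t}(1-e^{-t/k})^{n-k}$ is log-concave and has logarithmic derivative $\rho_k-1$. Its distribution function is $R_k(e^{-t})$ and its tail is $B_k(e^{-t})$. A log-concave density has a log-concave tail, which gives (b). Integrating $\psi_k(t')\le\psi_k(t)e^{-(\rho_k-1)(t-t')}$ over $t'<t$ gives $\eta_k\ge\rho_k-1$. The rest of (c) holds because $\psi_k(t)/t^{n-1}$ is nonincreasing.

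Part (d) uses the dispersion property of log-concave densities [9]. Let $T_k$ be the $k$-th largest of $n$ independent unit exponentials. At the point $t/k$ it has tail $B_k(y)$ and density $k\,y\,b_k(y)$. By log-concavity, the density of $T_h$ is a concave function $\Psi$ of its tail probability. Now $T_i=T_h+Y$ with $Y$ independent of $T_h$. Conditioning on $Y$ and applying Jensen's inequality gives
$$i\,y\,b_i(y)\le\Psi(B_i(y))=\Psi(B_h(y))=h\,y\,b_h(y).\quad||$$

**Proposition 5.** Along any sequence of bridges with $n\to\infty$, the length is $o(s)$, where $s=\log(1/\beta)/n$.

Proof: Put
$$r=ns,\quad P=\ell(\beta),\quad\theta=\frac{\lambda\beta}P,\quad\eta=\frac{\lambda\beta}{1-P},\quad w_i=\frac{y^+}\beta,\quad w_h=\frac{y^-}\beta.$$
The quantities $\rho_k,\theta_k,\eta_k$ are evaluated at $\beta$ unless stated otherwise. For $k\in\{i,h\}$ and all $w$ between 1 and $w_k$,

$$\frac{B_k(w\beta)}{B_k(\beta)}\ge1+\theta(w-1),\qquad\frac{R_k(w\beta)}{R_k(\beta)}\le1-\eta(w-1). \tag{10}$$

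These hold at $w_k$ because $B_k(\beta)<P$, and they extend to the whole interval by concavity. Letting $w\to1$ gives

$$\theta_h\le\theta\le\theta_i,\qquad\eta_h\le\eta\le\eta_i\le1/s. \tag{11}$$

Since $B_h(\beta)\ge B_h(y^-)\ge A=P-\lambda\beta$, we also have

$$B_h(\beta)\ge(1-\theta)P,\qquad R_h(\beta)\le(1+1/s)(1-P). \tag{12}$$

By passing to a subsequence we may assume that $s$ converges in $[0,\infty]$.

*Case 1: $s\to0$.* Let $M=\log(1/s)$. The $k$-system works when at least $n-k+1$ components work, and each works with probability between $(1+k/r)^{-1}$ and $r/k$. Hence
$$(1+k/r)^{-(n-k+1)}\le R_k(\beta)\le2^n(r/k)^{n-k+1}.$$
Take $k=\lceil n/M\rceil$. Since $1-P<R_k(\beta)$, the upper bound gives $-\log(1-P)\ge(1-o(1))nM$. The lower bound for $k=h$, together with (12), then gives
$$(n-h+1)\log(1+h/r)\ge(1-o(1))nM.$$
As $\log(1+h/r)\le M+o(1)$, we must have $h/n\to0$ and $h/r\to\infty$. So $\rho_h(e^{-t})\sim n/t$ uniformly for $r\le t\le2r$. By (c) the same holds for $\eta_h(e^{-t})$, and by (11), $\eta\sim1/s$.

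Fix $\gamma>0$ and consider the second inequality of (10). For $k=i$ and $w=e^{\gamma s}$, its left side is at least $(1-\gamma/n)^n\to e^{-\gamma}$ by (c), while its right side tends to $1-\gamma$. For $k=h$ and $w=e^{-\gamma s}$, its left side is $\exp\int_r^{r+\gamma s}\eta_h(e^{-t})\,dt\to e^\gamma$, while its right side tends to $1+\gamma$. In both cases the inequality eventually fails, so $|\log w_k|<\gamma s$. As $\gamma$ is arbitrary, the length is $o(s)$.

In the other two cases it suffices to show that $w_i$ and $w_h$ tend to 1.

*Case 2: $s\to\infty$.* Let $\xi=1/(e^s-1)$ and $m=\lfloor n/2\rfloor$. Since $k(e^{r/k}-1)$ decreases with $k$, every $\rho_k$ is at most $\xi$. Thus $\theta\ge1-\xi$ by (a) and (11). Also $P>B_m(\beta)\ge\beta b_m(\beta)\ge\beta\binom nme^{-n\xi}$. For $k\in\{i,h\}$ and $y=w_k\beta$ we have $\binom nky\ge B_k(y)>\lambda y$. So eventually
$$\binom nk>\lambda=\frac{\theta P}\beta\ge\binom nme^{-2n\xi}.$$
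For $|k-n/2|\ge1$ we have $\binom nk\le\binom nme^{-\kappa(k-n/2)^2/n}$, with an absolute constant $\kappa>0$. Hence either both $i$ and $h$ are $n/2+O(n\sqrt\xi)$, or else $n=2i+1$ and $h=i+1$.

The second alternative is impossible once $s\ge1$. For $y\le\beta$ it gives $y^{1/h}/y^{1/i}\ge e^{r/(ih)}\ge1+1/i$. Bernoulli's inequality then gives $(1-y^{1/i})^{i+1}\ge(1-y^{1/h})^i$, that is, $b_i(y)\ge b_h(y)$. Thus $G_i(y^-)\ge G_h(y^-)\ge0$, contrary to (7).

Under the first alternative $r/i-r/h=O(s\sqrt\xi)\to0$, so $\rho_i\sim\rho_h\to0$. By (a) and (11), each of $1-\theta_i$, $1-\theta_h$ and $1-\theta$ is asymptotic to $\rho_i$. For fixed $w\ne1$ and $k\in\{i,h\}$ it follows that eventually
$$w^{\theta_k}-1-\theta(w-1)=\rho_i\,\big(w-1-w\log w+o(1)\big)<0.$$
By (b), the first inequality of (10) fails at $w$. Hence $w_k\to1$.

*Case 3: $s\to s_0\in(0,\infty)$.* We first show that $i/n$ and $h/n$ have the same limit. For $0<x<1$ put
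$$a=\frac{s_0}x,\quad q=e^{-a},\quad\rho=\frac{(1-x)q}{x(1-q)},\quad I(x)=x\log\frac xq+(1-x)\log\frac{1-x}{1-q}.$$
Let $J=I$ where $q\le x$ and $J=-I$ where $q>x$. Then $J$ extends continuously to $[0,1]$. The standard estimate of binomial tails by Stirling's formula gives

$$\log\frac{B_k(y)}{R_k(y)}=-nJ(k/n)+o(n), \tag{13}$$

uniformly in $k$, whenever $y=\beta e^{o(n)}$.

We claim that $J$ has a unique minimizer $x_0$ and that $0<x_0<1$. Differentiation gives $I'=a(\rho-1)-\log\rho$. Near both endpoints $J=I$, with $I'<0$ near 0 and $I'>0$ near 1, so every minimizer is interior. If $s_0=1/e$, then $q\le x$ with equality only at $x=1/e$, and the claim follows.

Otherwise $\rho\ne1$ at a minimizer, since $q<x$ everywhere if $s_0>1/e$, while $\min J<0$ if $s_0<1/e$. At a minimizer we therefore have $a=(\log\rho)/(\rho-1)$, that is, $\rho e^a=e^{a\rho}$. As $1/x=1+\rho(e^a-1)$, this gives
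$$\frac1{s_0}=\frac1a+e^{a\rho}\,\frac{1-e^{-a}}a.$$
Along the curve $a=(\log\rho)/(\rho-1)$, $a$ decreases and $a\rho$ increases with $\rho$. So the right side is strictly increasing in $\rho$. This determines $\rho$, and hence $a$ and $x$, proving the claim. Let $\rho_0>0$ be the value of $\rho$ at $x_0$.

Since $P>B(\beta)$, (13) gives $P/(1-P)\ge e^{-nJ(x_0)+o(n)}$. By (a) and (11), $\theta+\eta\ge1/(n+1)$. If $P\le1/2$, then $\theta\ge1/(2n+2)$. Concavity of $G_i$ gives $b_i(\beta)\ge\lambda$, so $B_i(\beta)\ge\beta b_i(\beta)\ge\theta P$. If $P>1/2$, then $\eta\ge1/(2n+2)$, so $w_i\le2n+3$ by (10), and $B_i(w_i\beta)\ge P$.

In either event (13) yields $J(i/n)\le J(x_0)+o(1)$, and so $i/n\to x_0$. Then $\rho_i\to\rho_0$, and $1-\theta$ is bounded away from 0 by (a) and (11). Now (12) and (13) give $h/n\to x_0$. Consequently, for $k\in\{i,h\}$,

$$b_k(w\beta)/b_k(\beta)\to w^{-\rho_0}\qquad\text{uniformly for }1/2\le w\le2. \tag{14}$$

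By (7) there is a point $y_0\in(y^-,y^+)$ with $G_i(y_0)=G_h(y_0)<0$. Concavity gives $b_h\le\lambda\le b_i$ at both $\beta$ and $y_0$. Since $h/i\to1$, part (d) shows that $b_i(y_0)\sim b_h(y_0)\sim\lambda$.

If $y_0\ge\beta$, then $b_h(y_0)\le b_h(\beta)\le\lambda$. If $y_0\le\beta$, then $\lambda\le b_i(\beta)\le b_i(y_0)$. Either way, (14) and the monotonicity of $b_k$ force $y_0/\beta\to1$. Hence $b_i(\beta)\sim b_h(\beta)\sim\lambda$. For fixed $w\ne1$ in $[1/2,2]$ we conclude that eventually
$$G_k(w\beta)-G_k(\beta)=\lambda\beta\Big(\int_1^w(u^{-\rho_0}-1)\,du+o(1)\Big)<0.$$
By concavity this difference is nonnegative for $w$ between 1 and $w_k$. Hence $w_k\to1$. ||

**Proof of Theorem 1:** The $k$-systems attain $B(\beta)$. If there were counterexamples for infinitely many $n$, Proposition 3 would supply bridges of length at least $s/2$ with $n\to\infty$. This contradicts Proposition 5. ||

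**Proof of Corollary 1:** By Theorem 1, a value $r$ suffices exactly when $e^{-r/k}\le p_k$ for all $k$. This is the first statement.

Now fix $\varepsilon$ and write $x=k/n$. Since $\varepsilon\le\binom nkp_k^k$, we have $k\log(1/p_k)<n/3$ for large $n$ when $x\notin[0.05,0.95]$. Uniformly within this interval, the Berry–Esseen theorem gives $p_k=x-z_\varepsilon\sqrt{x(1-x)/n}+O(1/n)$. Therefore
$$k\log(1/p_k)=-nx\log x+z_\varepsilon\sqrt{nx(1-x)}+O(1).$$
Because $-x\log x\le1/e-(x-1/e)^2/2$, the maximum over $k$ is within $O(1)$ of the value at $x=1/e$. ||

The proof of Proposition 5 does not supply a numerical value of $n_0$. For $4\le n<n_0$ we have shown only that the maximum lies between $B(\beta)$ and $\hat B(\beta)$, which determines it wherever the two agree. We expect Theorem 1 to hold for every $n$. By Proposition 3, it holds for a given $n$ provided that every bridge, over any $\beta$, is shorter than $\log(1/\beta)/(2n)$. This condition involves only the $n$ explicit functions (2).
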